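\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\loss}{loss}

\title{Exact Thresholds for the Law of Large Numbers and CLT for Markov Jump Processes with Vanishing Transition Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fischer and Glynn proved a law of large numbers and a central limit theorem for cumulative rewards of finite state Markov jump processes whose rates vary arbitrarily in time, between positive constants, on a fixed graph. We determine how fast the lower bound on the rates can decay. For every strongly connected directed graph, the worst-case time needed to forget the initial state under rates in $[\eps,1]$ is $\eps^{-\kappa}$ up to logarithmic factors, where $\kappa$ is a rational number computable from the graph. Suppose that the rates are bounded and are at least a multiple of $(1+t)^{-a}$, and that the rewards are bounded and non-negative with linearly growing mean. Then the strong law holds if $a<1/\kappa$. If the variance also grows at least linearly, the central limit theorem holds for $a<1/(2\kappa)$. On every graph we construct counterexamples above both thresholds. For symmetric graphs, $\kappa$ is half the diameter, rounded up. For the one-way ring with $2m$ states, periodic rates produce the fractional value $\kappa=m-1+1/m$. No graph has $1<\kappa<3/2$.
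\end{abstract}

\section{Introduction}

In a service or manufacturing system, the layout decides which transitions are possible, while demand and staffing decide how fast they occur. The layout is usually fixed, and the rates change from hour to hour. Fischer and Glynn \cite{FG} model such a system by a Markov jump process $X$ on a finite set $S$, with rates $Q(t,x,y)$ that are positive exactly on the edges of a strongly connected directed graph $\B$. For a broad class of cumulative rewards $R(t)$, they prove the law of large numbers (LLN)
\begin{equation}\label{eq:lln}
R(t)/\E R(t)\to1\quad\text{a.s.}
\end{equation}
and the central limit theorem (CLT)
\begin{equation}\label{eq:clt}
\frac{R(t)-\E R(t)}{\sqrt{\Var R(t)}}\Rightarrow\mathcal N(0,1)
\end{equation}
as $t\to\infty$. The dependence of the rates on time need only be measurable. However, the rates must stay between two positive constants. This excludes secular trends under which some transitions become ever rarer, even if only during part of each day.

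We ask how far that lower bound can be relaxed when the graph and the arbitrary time dependence are kept. Suppose that
\begin{equation}\label{eq:envelope}
c_1(1+t)^{-a}\le Q(t,x,y)\le c_2\qquad\text{for }(x,y)\in\B,\ t\ge0 .
\end{equation}
The answer depends on the longest time $\tau(\eps)$ for which a process on $\B$ with rates in $[\eps,1]$ can remember its initial state.

There are two natural ways to estimate $\tau(\eps)$, and both can give the wrong power of $\eps$. Consider four states joined in a one-way ring. With constant rates, memory is lost in time $O(\eps^{-1})$. A bound on the Dobrushin coefficient over a time window of fixed length gives $\tau(\eps)=O(\eps^{-2})$. We show that the true order is $\eps^{-3/2}$, up to logarithms. On this ring, the critical value of $a$ is $2/3$ for the LLN and $1/3$ for the CLT.

Our results are as follows.
\begin{enumerate}[label=(\arabic*)]
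\item For every $\B$ there is a rational number $\kappa=\kappa(\B)$, computable from $\B$, such that $\tau(\eps)$ equals $\eps^{-\kappa}$ up to a power of $\log(1/\eps)$ (Theorem \ref{thm:exponent}).
\item For bounded non-negative rewards with linearly growing mean, the LLN holds if $a<1/\kappa$. If the variance also grows at least linearly, as it does in \cite{FG}, the CLT holds for $a<1/(2\kappa)$. On every graph, each statement has a counterexample for every $a$ above its threshold (Theorems \ref{thm:lln} and \ref{thm:clt}).
\item If every edge can be reversed and the diameter is $D$, then $\kappa=\lceil D/2\rceil$, and counterexamples exist at the thresholds as well (Theorem \ref{thm:symmetric}). The one-way ring has $\kappa=m$ if it has $2m+1$ states, and $\kappa=m-1+1/m$ if it has $2m$ states (Theorem \ref{thm:ring}). Thus every denominator occurs.
\item No graph has $1<\kappa<3/2$ (Theorem \ref{thm:gap}). The LLN threshold is therefore either $1$ or at most $2/3$.
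\end{enumerate}
For general graphs we do not decide what happens exactly at the thresholds, and we make no claim that $\kappa$ can be computed efficiently.

Limit theorems under deteriorating mixing go back to Dobrushin \cite{Dob}. A martingale proof of his CLT is given in \cite{SV}, and refinements appear in \cite{Pel,VN}. Laws of large numbers in terms of contraction coefficients can be found in \cite{Gan}, and under drift and minorization conditions in \cite{LY}. These results take a mixing estimate as their hypothesis. The positive halves of our Theorems \ref{thm:lln} and \ref{thm:clt} follow the established martingale method. What is new is the identification of the best mixing estimate that a given graph allows, together with matching examples.

Sharp thresholds are known when the order of magnitude of each individual rate is prescribed. This is the case for simulated annealing \cite{Haj,Tsi}, and for chains in which all transitions slow down together \cite{DS,BC}. Under \eqref{eq:envelope}, an edge may switch between fast and slow at will. Worst-case bounds for arbitrary switching have been developed for consensus algorithms. The closest we know is that of Angeli and Bliman \cite{AB}, in which the least weight is raised to the depth of a spanning tree. See also \cite{OT} for examples in which a changing graph slows convergence exponentially. To our knowledge, it was not known that a given graph has an exact exponent, or that this exponent can be fractional.

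Several ideas in the proofs come from elsewhere. Moving a fast edge around a ring is the mechanism of the driven clocks in \cite{BS}. It is shown in \cite{OSB} that a protocol of this kind can preserve a phase indefinitely in the limit of extreme rates. Our ring examples use this mechanism and optimize its timing. Counting unlikely steps along a path is standard in the theory of rare transitions. Our main combinatorial tool is Simon's factorization theorem \cite{Sim}, which was applied to a qualitative question about probabilistic automata in \cite{FGO}. Deducing a rational exponent from a semialgebraic description follows Bewley and Kohlberg \cite{BK}. The difficulty here is that schedules are arbitrarily long, so no finite description is available at the outset. Propositions \ref{prop:short} and \ref{prop:plan} supply one, at the cost of logarithmic factors.

Section \ref{sec:mixing} states our assumptions and defines $\tau(\eps)$. Section \ref{sec:survival} represents $\tau(\eps)$ through a discrete survival problem, and Section \ref{sec:exponent} constructs $\kappa$. Sections \ref{sec:lln} and \ref{sec:clt} treat the LLN and the CLT. Section \ref{sec:examples} computes $\kappa$ for symmetric graphs and rings, and Section \ref{sec:gap} proves the gap.

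\section{Mixing with Vanishing Rates}\label{sec:mixing}

Fix a set $S$ with $2\le d=|S|<\infty$ and a strongly connected edge set $\B\subset\{(x,y):x\ne y\}$. A \emph{schedule} is a bounded measurable family of rate matrices $Q(t)$ whose off-diagonal entries vanish outside $\B$. We write $P(s,t)$ for the transition matrices of the associated process $X$.

The reward structure is that of \cite{FG}. Given $X$, let $N$ be a Poisson process with intensity $\beta(t,X(t))$. Then $R(t)$ is the sum of $\int_0^t r(s,X(s))\,ds$ and of the lump sums received in $(0,t]$. These are paid at the jumps of $X$, at the points of $N$, and at deterministic times $0<t_1<t_2<\cdots$. Given $(X,N)$, the lump sums are independent. The law of each depends measurably on its kind, its time, and the current state or transition, and on nothing else.

\begin{assumption}\label{a1}
The schedule satisfies \eqref{eq:envelope} for some $a\ge0$ and $c_1,c_2\in(0,\infty)$.
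\end{assumption}
\begin{assumption}\label{a2}
The functions $r$ and $\beta$ are measurable, non-negative and bounded. The lump sums are non-negative and uniformly bounded, $\inf_i(t_{i+1}-t_i)>0$, and $\liminf_{t\to\infty}\E R(t)/t>0$.
\end{assumption}
\begin{assumption}\label{a3}
$\liminf_{t\to\infty}\Var R(t)/t>0$.
\end{assumption}

The setting of \cite{FG} corresponds to $a=0$. Assumption \ref{a3}, which we use only for the CLT, is derived there from a non-degeneracy condition on the rewards.

For a stochastic matrix $P$, let
\[
\Delta(P)=\max_{x,y}\max_{F\subset S}\big(P(x,F)-P(y,F)\big)
\]
be its Dobrushin coefficient. It is convex and submultiplicative, and $\osc Pf\le\Delta(P)\osc f$, where $\osc f=\max f-\min f$. Call a schedule \emph{$\eps$-admissible} if all its rates on $\B$ lie in $[\eps,1]$. The \emph{memory time} of $\B$ is
\[
\tau(\eps)=\sup\{t:\Delta(P(0,t))\ge1/2\text{ for some $\eps$-admissible schedule}\}.
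\]
Throughout, $c$ and $C$ denote positive constants that may depend on $\B$ and on the model, but not on $\eps$, $\delta$ or $t$.

\begin{proposition}\label{prop:basic}
Suppose that any two states can reach a common state in at most $k$ steps each. Then $c\eps^{-1}\le\tau(\eps)\le C\eps^{-k}$ for $0<\eps\le1$. One may always take $k=\lfloor d/2\rfloor$.
\end{proposition}

\begin{proof}
If all rates equal $\eps$, then $\Delta(P(0,t))\ge1-2d\eps t$, which gives the lower bound. If $\B$ has a path of length $j$ from $x$ to $y$, then every $\eps$-admissible schedule satisfies
\begin{equation}\label{eq:path}
P(s,s+1,x,y)\ge e^{-d}\eps^j/j!.
\end{equation}
Hence $\Delta(P(s,s+1))\le1-c\eps^k$, and submultiplicativity gives the upper bound. Finally, each state reaches at least $\lfloor d/2\rfloor+1$ states within $\lfloor d/2\rfloor$ steps, and two sets of this size intersect.
\end{proof}

\section{A Survival Representation for $\tau(\eps)$}\label{sec:survival}

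To retain memory, a schedule must keep two copies of $X$ in disjoint regions, which may move over time. We describe the regions by a word over a finite alphabet.

Put $K=d+1$ and $\Omega=(S\times\{1,2\})\cup\{\dagger\}$, where $\dagger$ is a cemetery state. A \emph{letter} is a set $A\subset S\times\{1,2\}$. For $z=(x,b)\in A$, let
\[
\Gamma_A(z)=\{(y,b):y=x\text{ or }(x,y)\in\B\},
\]
and let $\Gamma_A(z)=\{\dagger\}$ for every other $z\in\Omega$. A \emph{path} through a word $w=A_1\cdots A_n$ of length $|w|=n$ is a sequence $z_0,\dots,z_n$ with $z_i\in\Gamma_{A_i}(z_{i-1})$. The word is \emph{separated} if $(x,1)\in A_i$ and $(x,2)\in A_j$ imply $|i-j|>2K$.

Let $0<\delta\le1/d$. A \emph{$\delta$-matrix} for $A$ is a stochastic matrix $P$ on $\Omega$ with $P(z,y)\ge\delta$ for $y\in\Gamma_A(z)$, and $P(z,y)=0$ otherwise. A $\delta$-matrix for a word is a product of $\delta$-matrices for its letters, taken in order. For any stochastic matrix on $\Omega$, set
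\[
\loss(P)=\min_xP((x,1),\dagger)+\min_xP((x,2),\dagger).
\]
Passing to a prefix of a word preserves separation and does not increase the loss.

A \emph{selector} for $A$ is a map $\sigma$ with $\sigma z\in\Gamma_A(z)$ for all $z$. Its $\delta$-matrix puts mass $\delta$ on each element of $\Gamma_A(z)$ other than $\sigma z$, and the remaining mass on $\sigma z$. Given selectors $\sigma_1,\dots,\sigma_n$ for the letters of $w$, a step of a path is a \emph{slip} if $z_i\ne\sigma_iz_{i-1}$.

For $f:\Omega\to\mathbb R$, let $\Phi^\delta_wf$ be the coordinatewise minimum of $Pf$ over all $\delta$-matrices $P$ for $w$. By backward induction, $\Phi^\delta_wf=f_0$, where $f_n=f$ and
\begin{equation}\label{eq:bellman}
f_{i-1}(z)=f_i(\sigma_iz)+\delta\sum_{y\in\Gamma_{A_i}(z)}\big(f_i(y)-f_i(\sigma_iz)\big).
\end{equation}
Here $\sigma_iz$ minimizes $f_i$ over $\Gamma_{A_i}(z)$. We call these selectors \emph{greedy}. The product of their $\delta$-matrices attains the minimum in all coordinates at once. Along a greedy path, meaning one with no slips from these selectors, the values $f_i(z_i)$ are non-increasing. Also, $\Phi^\delta_{ww'}=\Phi^\delta_w\Phi^\delta_{w'}$.

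\begin{proposition}\label{prop:toword}
For each $\theta\in(0,1)$ there is $c>0$ such that, for all small $\eps$, some separated word of length $\lceil c\tau(\eps)\rceil$ has a $c\eps$-matrix with loss at most $\theta$.
\end{proposition}

\begin{proof}
Take an $\eps$-admissible schedule with $\Delta(P(0,\tau(\eps)/2))\ge1/2$. Choose an integer $p$ with $2^{-1/p}\ge1-\theta/6$, and cut the time interval into $p$ equal parts. By submultiplicativity and a shift of time, we may assume that $\Delta(P(0,t))\ge1-\theta/6$ for $t=\tau(\eps)/(2p)$.

Let $s_1<\dots<s_n$ be the points in $[0,t]$ of a Poisson process of rate $\Lambda=8Kd$, and put $P_i=I+Q(s_i)/\Lambda$. Uniformization gives $P(0,t)=\E[P_1\cdots P_n]$. By convexity and Markov's inequality, $\Delta(P_1\cdots P_n)\ge1-\theta/3$ with probability at least $1/2$. Also $\p(n\ge t)\to1$ as $\eps\to0$. Fix a realization with both properties.

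There are then $F\subset S$ and $x_1,x_2\in S$ such that the functions $u_i=P_{i+1}\cdots P_n1_F$ satisfy $u_0(x_1)+1-u_0(x_2)\le\theta/3$. Put
\[
A_i=\big(\{u_{i-1}<1/3\}\times\{1\}\big)\cup\big(\{u_{i-1}>2/3\}\times\{2\}\big).
\]
Since $|u_i-u_{i-1}|\le d/\Lambda=1/(8K)$, the word $A_1\cdots A_n$ is separated. Using $P_i$ on both copies of $S$, with killing outside $A_i$, defines an $(\eps/\Lambda)$-matrix for $A_i$. Along the chain with transition matrices $P_i$, both $u_i$ and $1-u_i$ are non-negative martingales. The maximal inequality therefore bounds the loss by $3u_0(x_1)+3(1-u_0(x_2))\le\theta$. Take $c=\min\{1/\Lambda,1/(2p)\}$ and pass to a prefix.
\end{proof}

For the converse, put $\ell=K\log(1/\eps)$.

\begin{proposition}\label{prop:toschedule}
Let $\eps$ be small and $\delta=2K\ell\eps$. If a separated word of length $n$ has a $\delta$-matrix with loss at most $1/4$, then $\tau(\eps)\ge n$.
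\end{proposition}

\begin{proof}
Proposition \ref{prop:basic} gives $2K\le\tau(\eps)<\lfloor\eps^{-d}\rfloor$. By passing to a prefix, it therefore suffices to treat $2K\le n\le\eps^{-d}$. Let $f_i,\sigma_i$ be given by \eqref{eq:bellman} with $f=1_{\{\dagger\}}$. Choose $z^b=(x_b,b)$ with $f_0(z^1)+f_0(z^2)\le1/4$, and put $T=(n-K)\ell\ge n$.

For each $b$ we first build a particle with history-dependent rates. Give each edge a Poisson clock of rate $\eps$, and add a steering clock of rate $1-\eps$. Let $k(t)$ count the steps made by time $t$, and let $Z_0=z^b,Z_1,\dots$ be the successive positions. When the clock of an edge leaving its position rings, the particle steps along that edge. When the steering clock rings at a time $t\ge(k+1)\ell$, where $k$ is the current count, the particle steps to $\sigma_{k+1}Z_k$. This counts as a step even if the position does not change. The intensity of each outgoing edge is thus always $\eps$ or $1$.

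Stop the particle at the first time $\zeta$ at which
\[
|k(t)-t/\ell|\ge K\qquad\text{or}\qquad Z_{k(t)}\notin A_{k(t)+1}.
\]
For $t\le T$, we have $k(t)<n$ as long as the first condition has not occurred.

The first condition has probability $o(1)$ of stopping the particle by time $T$. To see this, suppose that the steering clock rings in every interval $[j\ell,(j+1)\ell)$ with $j<n$, and that no subinterval of $[0,T]$ of length at most $K\ell$ contains $K$ rings of edge clocks. This fails with probability at most
\[
ne^{-(1-\eps)\ell}+d^2\eps T\,(d^2\eps K\ell)^{K-1}=o(1).
\]
The first property gives $k((j+1)\ell)\ge j$ by induction, so $k(t)>t/\ell-2$. If $s\le t$ is the time of the last steered step, or $s=0$ if there is none, then $k(s)\le s/\ell$. The second property now gives $k(t)\le t/\ell+K-1$.

For the second condition, complete the sequence $(Z_k)$ greedily after time $\zeta\wedge T$. Before $\zeta$, the count keeps any one value for a time at most $2K\ell$. Hence, given the history up to the $k$th step, each $y\ne\sigma_{k+1}Z_k$ has probability at most $2K\ell\eps=\delta$ of being $Z_{k+1}$. By \eqref{eq:bellman}, $f_k(Z_k)$ is a supermartingale, so $\p(Z_n=\dagger)\le f_0(z^b)$. Stopping through the second condition forces $Z_n=\dagger$. Consequently,
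\begin{equation}\label{eq:survive}
\p(\zeta\le T)\le f_0(z^b)+o(1).
\end{equation}

It remains to produce a single schedule. Let $\mu^b_t(x)$ be the probability that particle $b$ is at $(x,b)$ at time $t$ and has not been stopped. Because the word is separated, $\mu_t^1$ and $\mu_t^2$ have disjoint supports. If $\mu_t^b(x)>0$, define $Q(t,x,y)$ as the conditional mean, on this event, of the particle's intensity along $(x,y)$. Set the remaining rates on $\B$ equal to $\eps$. This schedule is $\eps$-admissible. Dynkin's formula gives
\[
\mu^b_t=\mu^b_0+\int_0^t\mu^b_sQ(s)\,ds-\nu^b_t,
\]
where $\nu^b_t(x)$ is the probability of having been stopped at $(x,b)$ by time $t$. Since $\nu^b$ is non-decreasing, variation of constants gives $\mu^b_T\le P(0,T,x_b,\cdot)$. Taking $F$ to be the support of $\mu_T^1$ and using \eqref{eq:survive}, we obtain
\[
\Delta(P(0,T))\ge\mu^1_T(S)+\mu^2_T(S)-1\ge3/4-o(1).\qedhere
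\]
\end{proof}

\section{The Memory Exponent}\label{sec:exponent}

\begin{theorem}\label{thm:exponent}
For every strongly connected $\B$, there are a rational number $\kappa\in[1,\lfloor d/2\rfloor]$ and a constant $C$ such that
\[
\eps^{-\kappa}\big(\log(1/\eps)\big)^{-C}\le\tau(\eps)\le\eps^{-\kappa}\big(\log(1/\eps)\big)^{C}
\]
for all small $\eps$. There is an algorithm that computes $\kappa$ from $\B$.
\end{theorem}

We will replace an arbitrary word by an expression of bounded size. To begin, we sort words into finitely many types.

Given a word and selectors for its letters, form the \emph{cost matrix} whose $(z,y)$ entry is the least number of slips on a path from $z$ to $y$, truncated at $K$. The entry is $K$ if there is no path. Under concatenation, cost matrices multiply in the truncated $(\min,+)$ sense. Let $\mathcal C(w)$ be the set of cost matrices obtained from all choices of selectors for $w$.

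The separated words form a regular language, since separation can be checked while remembering only the last $2K$ letters. Hence there is a morphism $\chi$ from non-empty words to a finite semigroup such that $\chi(w)$ determines whether $w$ is separated. The \emph{type} of $w$ is $\phi(w)=(\mathcal C(w),\chi(w))$. The map $\phi$ is a morphism onto a finite semigroup $\mathcal M$, which is computable from $\B$ and does not involve $\delta$.

Put $L=|\mathcal M|$. The prefixes of a shortest word of a given type have distinct types, so every type contains a word of length at most $L$. The next result says that such a short word performs as well as any other word of its type, once $\delta$ is reduced to
\[
\delta'=\delta/(6Ld).
\]

\begin{proposition}\label{prop:short}
If $\phi(w')=\phi(w)$ and $|w'|\le L$, then for every $f:\Omega\to[0,1]$,
\[
\Phi^{\delta'}_{w'}f\le\Phi^\delta_wf+\delta^K .
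\]
\end{proposition}

\begin{remark}
It is essential that no constant multiplies $\Phi^\delta_wf$, because the short word will be used an unbounded number of times.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:short}]
Let $f_i,\sigma_i$ be given by \eqref{eq:bellman} for $w=A_1\cdots A_n$. Fix $z_0$, and subtract a constant from $f$ so that $f_0(z_0)=0$. All paths below start at $z_0$. The \emph{height} of a full or partial path is $\max_if_i(z_i)\ge0$. Call a full path \emph{good} if its final value $f(z_n)$ is at most minus its height. The greedy path is good. Choose a good path $z^*$ with the least final value, say $-\rho_0$. Its height is at most $\rho_0$.

We claim that if $z_0,\dots,z_{i-1}$ has height at most $\rho$, where $\rho\ge\rho_0$, then every one-step extension has height at most $2\rho/\delta$. Put $m=f_i(\sigma_iz_{i-1})$. The greedy completion of the path has height at most $\rho$ and final value at most $m$. If $m<-\rho$, this completion would be good and would end below $-\rho_0$. So $m\ge-\rho$. For $y\in\Gamma_{A_i}(z_{i-1})$, equation \eqref{eq:bellman} then gives
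\[
\rho\ge f_{i-1}(z_{i-1})\ge(1-\delta)m+\delta f_i(y)\ge-\rho+\delta f_i(y),
\]
which proves the claim.

Let $\sigma_i^*$ agree with $\sigma_i$, except that $\sigma^*_iz^*_{i-1}=z_i^*$. A step that obeys $\sigma^*_i$ either does not increase the value or lands on $z^*$. By the claim, a path with $k$ slips from $\sigma^*$ has height at most $\rho_0(2/\delta)^k$. The path with no slips is $z^*$.

Choose selectors for $w'$ with the same cost matrix as $\sigma^*$, and run the chain given by their $\delta'$-matrices from $z_0$. With no slips it ends at $z_n^*$. With $k$ slips, $1\le k<K$, it ends at a state $y$ of cost at most $k$, so that $f(y)+\rho_0\le2\rho_0(2/\delta)^k$. In every case $f(y)+\rho_0\le\osc f\le1$. The probability of at least $k$ slips is at most $(Ld\delta')^k=(\delta/6)^k$. Therefore
\[
\Phi^{\delta'}_{w'}f(z_0)\le-\rho_0+2\rho_0\sum_{k\ge1}3^{-k}+\delta^K=\delta^K.\qedhere
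\]
\end{proof}

Shortening a word gives up its length, which is the quantity we want to maximize. We recover the length by repetition. A \emph{$\delta$-plan} is a triple $(\mathfrak m,P,T)$, consisting of a type, a stochastic matrix and a length, built by the following rules.
\begin{enumerate}[label=\roman*)]
\item If $P$ is a $\delta$-matrix for a letter $A$, then $(\phi(A),P,1)$ is a plan of size $1$.
\item Two plans have the product $(\mathfrak m\mathfrak m',PP',T+T')$, whose size is the sum of their sizes.
\item If $(\mathfrak m,P,T)$ is a plan, $\mathfrak m^2=\mathfrak m$, and $n\ge1$ is real, then $(\mathfrak m,P^{[n]},nT)$ is a plan whose size is larger by one. Here
\begin{equation}\label{eq:resolvent}
P^{[n]}=\sum_{k\ge1}\frac1n\Big(1-\frac1n\Big)^{k-1}P^k=P\big(nI-(n-1)P\big)^{-1}.
\end{equation}
\end{enumerate}
Rule iii) describes a geometric number of repetitions with mean $n$. Unlike a fixed power, it depends rationally on $n$. To bound the number of rules needed, we use Simon's theorem.

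\begin{proposition}[Simon \cite{Sim}]\label{prop:simon}
Let $\phi$ be a morphism from the non-empty words over a finite alphabet to a finite semigroup $\mathcal M$. Give letters rank $0$. Say that a word has rank at most $h+1$ if it is a concatenation of one or two words of rank at most $h$, or of any number of such words that all have the same idempotent image. Then every word has rank at most $H=9|\mathcal M|$.
\end{proposition}

\begin{proposition}\label{prop:plan}
Put $\eta=\delta^K$ and $\lambda=4|\Omega|\log(1+1/\eta)$. There is an integer $s$, computable from $\B$, with the following property. For every word $w$ and every $f:\Omega\to[0,1]$, there is a $\delta'$-plan $(\phi(w),P,T)$ of size at most $s$ such that
\[
T\ge\lambda^{-H}|w|,\qquad Pf\le\Phi^\delta_wf+3H\eta|w|.
\]
\end{proposition}

\begin{proof}
Let $s_0=1$ and $s_{h+1}=2s_h+2L+1$. We prove the assertion for words of rank at most $h$, with $h$ and $s_h$ in place of $H$ and $s$. For a letter, use its greedy $\delta$-matrix, which is also a $\delta'$-matrix.

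For the inductive step, write $w=w_p\cdots w_1$ with factors of rank at most $h$. Put $v_0=f$ and $v_j=\Phi^\delta_{w_j}v_{j-1}$, so that $v_p=\Phi_w^\delta f$. By induction there are plans of type $\phi(w_j)$ and length at least $\lambda^{-h}|w_j|$ whose matrices satisfy
\[
P_jv_{j-1}\le v_j+\eta_j,\qquad\eta_j=3h\eta|w_j|.
\]
If $p\le2$, take their product.

Otherwise all the factors have the same idempotent type $\mathfrak m$. For $0\le j<p$, let $g_j=\min_{j<k\le p}v_k$, coordinatewise. Then
\[
g_0\le g_1\le\dots\le g_{p-1}=v_p,\qquad g_j\le v_{j+1}.
\]
Fix a word of type $\mathfrak m$ and length at most $L$, and let $B_j$ be its greedy $\delta'$-matrix for the final function $v_j$. This is the matrix of a plan of size at most $L$. Every word $w_k\cdots w_{j+1}$ has type $\mathfrak m$. Applying Proposition \ref{prop:short} for each $k>j$ gives
\[
B_jv_j\le g_j+\eta .
\]
If $|w_1|\ge|w|/4$, the plan with matrix $B_1P_1$ has the required properties, since $\lambda\ge4$. If $|w_p|\ge|w|/4$, use $P_pB_0$.

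In the remaining case, $\sum_{j=2}^{p-1}|w_j|\ge|w|/2$. We look for one factor that can be repeated in place of all the others. For $2\le j<p$, let
\[
\theta_j=\sum_{z\in\Omega}\frac{g_j(z)-g_{j-2}(z)}{g_j(z)-g_0(z)+\eta}
\le\sum_{z\in\Omega}\log\frac{g_j(z)-g_0(z)+\eta}{g_{j-2}(z)-g_0(z)+\eta}.
\]
Telescoping over even and odd $j$ gives $\sum_j\theta_j\le\lambda/2$. Hence some $j$ has $\theta_j\le\lambda|w_j|/|w|$. For this $j$, put
\[
n=\max\{1,|w|/(\lambda|w_j|)\}.
\]
Then $n(g_j-g_{j-2})\le g_j-g_0+\eta$. This follows from $n\theta_j\le1$ if $n>1$, and from $g_0\le g_{j-2}$ if $n=1$. Rearranging,
\[
g_0\le ng_{j-2}-(n-1)g_j+\eta.
\]
The matrix $M=B_jP_j$ satisfies $Mg_{j-2}\le Mv_{j-1}\le g_j+\eta+\eta_j$. It follows that
\[
g_0\le\big(nI-(n-1)M\big)g_{j-2}+\eta+(n-1)(\eta+\eta_j).
\]
Multiply by the stochastic matrix $M^{[n]}$, and use \eqref{eq:resolvent} and $B_0f\le g_0+\eta$. This gives
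\[
M^{[n]}B_0f\le Mg_{j-2}+2\eta+(n-1)(\eta+\eta_j)\le v_p+2\eta+n(\eta+\eta_j).
\]
Since $n|w_j|\le|w|$, the error is at most $3(h+1)\eta|w|$. The plan with matrix $M^{[n]}B_0$ has type $\mathfrak m$, size at most $s_h+2L+1$, and length at least $n\lambda^{-h}|w_j|\ge\lambda^{-h-1}|w|$. This completes the induction, and Proposition \ref{prop:simon} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exponent}]
Let $\theta=2^{-s-6}$. Define $U(\delta)$ as the supremum of $T$ over all $\delta$-plans $(\mathfrak m,P,T)$ of size at most $s$ for which $\mathfrak m$ is the type of a separated word and $\loss(P)\le2\theta$.

Apply Proposition \ref{prop:plan}, with $f=1_{\{\dagger\}}$ and $\delta=c\eps$, to the word given by Proposition \ref{prop:toword}. The additive error is $O(\eps^K\tau(\eps))=o(1)$. Hence, for some $c'>0$ and all small $\eps$,
\begin{equation}\label{eq:Ulower}
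U(c'\eps)\ge c'\tau(\eps)\big(\log(1/\eps)\big)^{-H}.
\end{equation}

Conversely, a $\delta$-plan $(\mathfrak m,P,T)$ of size at most $s$ determines a random word $W$ of type $\mathfrak m$ and a random $\delta$-matrix $\mathbf P$ for $W$. In rule ii), concatenate independent samples. In rule iii), concatenate a geometric number of independent samples. Then
\[
\E\mathbf P=P,\qquad\E|W|=T,\qquad\E|W|^2\le2^sT^2.
\]
The last bound follows by induction, from Minkowski's inequality in rule ii) and from the bound $2n^2$ on the second moment of the geometric variable in rule iii).

By the Paley--Zygmund inequality, $\p(|W|\ge T/2)\ge2^{-s-2}$. If $\loss(P)\le2\theta$, then concavity of the loss and Markov's inequality give $\p(\loss(\mathbf P)>1/4)\le2^{-s-3}$. Some realization therefore has length at least $T/2$ and loss at most $1/4$. Proposition \ref{prop:toschedule} yields
\begin{equation}\label{eq:Uupper}
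U\big(2K^2\eps\log(1/\eps)\big)\le2\tau(\eps).
\end{equation}

By \eqref{eq:Ulower} and \eqref{eq:Uupper}, $U$ is positive and finite near zero. Plans of size at most $s$ come from finitely many expressions. In each expression, $P$ and $T$ are rational functions, with integer coefficients, of the entries of the letter matrices and of the repetition parameters. By the Tarski--Seidenberg theorem, the graph of $U$ is a semialgebraic set with a computable description. A positive semialgebraic function on an interval $(0,\delta_0)$ is asymptotic at zero to a constant times a rational power; see \cite{BPR} for these facts. Thus $U(\delta)\sim c\delta^{-\kappa}$ with $\kappa$ rational.

The bounds on $\tau$ follow from \eqref{eq:Ulower} and \eqref{eq:Uupper}, and the range of $\kappa$ from Proposition \ref{prop:basic}. For positive integers $p,q$, the statement that $\delta^pU(\delta)^q$ is bounded between positive constants near zero is a first-order sentence over the real field, and so is decidable. Testing the pairs $(p,q)$ in turn finds $\kappa$.
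\end{proof}

\section{The Threshold for the Law of Large Numbers}\label{sec:lln}

Our counterexamples for the LLN and the CLT come from one construction. Let $\gamma\in\{1/2,1\}$, and suppose that
\begin{equation}\label{eq:long}
\liminf_{t\to\infty}t^{-\gamma}\tau(t^{-a})>0.
\end{equation}
By Theorem \ref{thm:exponent}, this holds whenever $a\kappa>\gamma$.

For all large $j$, put $s_j=2^{j^2}$, $h_j=c_0s_j^\gamma$ and $I_j=[s_j,s_j+h_j]$, where $c_0\in(0,1)$ is small enough that $h_j<\tau(s_j^{-a})$. On $I_j$, use an $s_j^{-a}$-admissible schedule with $\Delta(P(s_j,s_j+h_j))\ge1/2$, and let $F_j$ be a set attaining this coefficient. At all other times, give every edge rate $1$. Put $u(t,x)=P(t,s_j+h_j,x,F_j)$ for $t\in I_j$, and $u=0$ elsewhere. With $N$ a unit rate Poisson process independent of $X$, define
\begin{equation}\label{eq:example}
R(t)=N(t)+\int_0^t\big(1+u(s,X(s))\big)\,ds .
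\end{equation}
Assumptions \ref{a1}--\ref{a3} hold, with $c_1=c_2=1$. The only hypothesis of \cite{FG} that this model violates is the positive lower bound on the rates.

Let $Y_j=h_j^{-1}\int_{I_j}u(s,X(s))\,ds\in[0,1]$. Since $u(t,X(t))$ is a martingale on $I_j$, we have $\E[Y_j\mid X(s_j)]=u(s_j,X(s_j))$. The function $u(s_j,\cdot)$ has oscillation at least $1/2$. By \eqref{eq:path} with $\eps=1$, each state has probability at least $e^{-d}/d!$ at time $s_j$. Hence $\Var Y_j\ge c$. Along a subsequence,
\begin{equation}\label{eq:Y}
Y_j-\E Y_j\Rightarrow Y,\qquad Y\text{ bounded and non-constant}.
\end{equation}
The integral of $u$ over all earlier intervals is at most $\sum_{i<j}h_i=o(h_j)$.

\begin{theorem}\label{thm:lln}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item Under Assumptions \ref{a1} and \ref{a2} with $a<1/\kappa$, the strong law \eqref{eq:lln} holds.
\item If $a>1/\kappa$, or more generally if \eqref{eq:long} holds with $\gamma=1$, there is a model on $\B$ satisfying Assumptions \ref{a1}--\ref{a3} for which $R(t)/\E R(t)$ does not converge to $1$ in probability.
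\end{enumerate}
\end{theorem}

\begin{proof}
For i), choose $\alpha\in(a\kappa,1)$, and split $[0,t]$ into $n=\lfloor t^{1-\alpha}\rfloor$ intervals of length $h=t/n\sim t^\alpha$. After rescaling time by $c_2$, the schedule up to time $t$ is $\eps$-admissible with $\eps=(c_1/c_2)(1+t)^{-a}$. Since $\tau(\eps)=o(h)$, each interval has Dobrushin coefficient at most $1/2$ when $t$ is large.

Let $X_i=X(ih)$ and $\xi_i=R(ih)-R((i-1)h)$. Let $\F_i$ contain the history of $X$, $N$ and the rewards up to time $ih$. Conditionally on $\F_{i-1}$, the variable $\xi_i$ is stochastically dominated by $C(h+\Pi)$, where $\Pi$ is Poisson with mean $Ch$. Thus $\E[\xi_i^p\mid\F_{i-1}]\le C_ph^p$ for every $p\ge1$. Summing a geometric series shows that $\nu_i(x)=\E[R(t)-R(ih)\mid X_i=x]$ has oscillation at most $Ch$.

Put $D_0=\nu_0(X_0)-\E R(t)$ and, for $1\le i\le n$,
\[
D_i=\xi_i+\nu_i(X_i)-\E[\xi_i+\nu_i(X_i)\mid\F_{i-1}].
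\]
These are martingale differences, and
\begin{equation}\label{eq:mtg}
R(t)-\E R(t)=\sum_{i=0}^nD_i,\qquad|D_0|\le Ch,\qquad\E[|D_i|^p\mid\F_{i-1}]\le C_ph^p .
\end{equation}
For $p\ge2$, Burkholder's inequality gives
\[
\E|R(t)-\E R(t)|^p=O\big((nh^2)^{p/2}\big)=O\big(t^{p(1+\alpha)/2}\big).
\]
Take $p>2/(1-\alpha)$. The Borel--Cantelli lemma gives $(R(t)-\E R(t))/t\to0$ a.s.\ along the integers. This extends to all $t$, because $R$ is non-decreasing and $\E R(t+1)-\E R(t)=O(1)$. Assumption \ref{a2} now yields \eqref{eq:lln}.

For ii), use \eqref{eq:example} with $\gamma=1$, and put $T_j=s_j+h_j$. Along the subsequence in \eqref{eq:Y}, we have $(R(T_j)-\E R(T_j))/h_j\Rightarrow Y$, while $\E R(T_j)=O(h_j)$.
\end{proof}

\section{The Threshold for the Central Limit Theorem}\label{sec:clt}

\begin{theorem}\label{thm:clt}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item Under Assumptions \ref{a1}--\ref{a3} with $a<1/(2\kappa)$, the CLT \eqref{eq:clt} holds.
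\item If $a>1/(2\kappa)$, or more generally if \eqref{eq:long} holds with $\gamma=1/2$, there is a model on $\B$ satisfying Assumptions \ref{a1}--\ref{a3} for which \eqref{eq:clt} fails.
\end{enumerate}
\end{theorem}

\begin{proof}
For i), use \eqref{eq:mtg} with $\alpha\in(a\kappa,1/2)$. Put $\sigma^2=\Var R(t)$, so that $h/\sigma=O(t^{\alpha-1/2})$ and $D_0/\sigma\to0$. Let $V_i=\E[D_i^2\mid\F_{i-1}]$ for $i\ge1$. By the martingale CLT \cite[Corollary 3.1 and the remarks following it]{HH}, it suffices to show that $\sigma^{-2}\sum_iV_i\to1$ in probability, and that $\sigma^{-p}\sum_i\E|D_i|^p\to0$ for some $p>2$.

The second quantity is $O(t^{1+p(\alpha-1/2)})$, which tends to zero for large $p$. For the first, note that $\sum_i\E V_i=\sigma^2-O(h^2)$. Each $V_i$ is a function of $X_{i-1}$ with values in $[0,Ch^2]$. Hence, for $j\ge i$,
\[
|\Cov(V_i,V_j)|=\big|\E\big[V_i\big(\E[V_j\mid\F_{i-1}]-\E V_j\big)\big]\big|\le C2^{-(j-i)}h^2\,\E V_i .
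\]
It follows that $\Var\sum_iV_i=O(h^2\sigma^2)=o(\sigma^4)$, which proves i).

For ii), use \eqref{eq:example} with $\gamma=1/2$, and put $T_j=s_j+h_j$. Along the subsequence in \eqref{eq:Y},
\[
\frac{R(T_j)-\E R(T_j)}{\sqrt{s_j}}\Rightarrow G+c_0Y,\qquad\frac{\Var R(T_j)}{s_j}\to1+c_0^2\Var Y,
\]
where $G$ is standard normal and independent of $Y$. If \eqref{eq:clt} held, dividing characteristic functions would show that $Y$ is normal. But $Y$ is bounded and non-constant.
\end{proof}

\section{Computation of $\kappa$ for Symmetric Graphs and Rings}\label{sec:examples}

We first consider graphs in which $(x,y)\in\B$ implies $(y,x)\in\B$. The rates themselves need not be symmetric. On these graphs, constant rates already attain the longest memory, up to a constant factor.

\begin{theorem}\label{thm:symmetric}
Suppose that $\B$ is symmetric with diameter $D$. Then $\kappa=\lceil D/2\rceil$ and $\tau(\eps)=\Theta(\eps^{-\kappa})$. The LLN holds for all models on $\B$ satisfying Assumptions \ref{a1} and \ref{a2} if and only if $a<1/\kappa$. The CLT holds for all models on $\B$ satisfying Assumptions \ref{a1}--\ref{a3} if and only if $a<1/(2\kappa)$.
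\end{theorem}

\begin{proof}
Put $k=\lceil D/2\rceil$. Proposition \ref{prop:basic} gives $\tau(\eps)=O(\eps^{-k})$. Choose $x_1,x_2$ at distance $D$. The balls of radius $k-1$ around them are disjoint. In each ball, give rate $1$ to every edge that moves closer to the center. Give all other edges rate $\eps$.

Fix $b\in\{1,2\}$ and put $V(x)=(2d\eps)^{k-\operatorname{dist}(x,x_b)}$. At a point of the ball other than its center, $QV\le(-1+2d\eps+1/2)V\le0$ for small $\eps$. At the center, $QV\le(2d\eps)^k$. On leaving the ball, $V=1$. By optional stopping, the process started at $x_b$ leaves its ball by time $t$ with probability at most $(1+t)(2d\eps)^k$. Thus $\tau(\eps)\ge c\eps^{-k}$.

Condition \eqref{eq:long} now holds for $a\kappa\ge\gamma$, and Theorems \ref{thm:lln} and \ref{thm:clt} give the remaining statements.
\end{proof}

\begin{remark}
The birth--death graph on $d$ states has $\kappa=\lfloor d/2\rfloor$, the largest value allowed by Theorem \ref{thm:exponent}. For a queue of capacity $30$ whose rates may depend on both time and queue length, the thresholds are $1/15$ and $1/30$.
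\end{remark}

On a one-way ring, constant rates give a memory of only $O(1/\eps)$. Indeed, let $q\ge\eps$ be the smallest exit rate. From any starting point, the process reaches a fixed state with that exit rate by time $2d/q$, and stays there until that time, with probability at least $e^{-2d}/2$. Periodic rates, with a period depending on $\eps$, can do much better.

\begin{theorem}\label{thm:ring}
Let $S=\mathbb Z/d\mathbb Z$ and $\B=\{(x,x+1):x\in S\}$. Then
\[
\kappa=\begin{cases}m&\text{if }d=2m+1,\\ m-1+1/m&\text{if }d=2m.\end{cases}
\]
\end{theorem}

\begin{proof}
The case $d=2$ is covered by Theorem \ref{thm:symmetric}, so let $d\ge3$.

We begin with the upper bounds. For odd $d$, use Proposition \ref{prop:basic}. For $d=2m$, put $h=\eps^{-1/m}$. We show that two independent copies of $X$, under any $\eps$-admissible schedule, meet by time $h+1$ with probability at least $c\eps^{m-1}$. The coupling inequality then gives $\tau(\eps)=O(h\eps^{-(m-1)})$.

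Whenever the copies are not at opposite points of the ring, one is at most $m-1$ steps behind the other. By \eqref{eq:path}, they then meet within one time unit with probability at least $c\eps^{m-1}$. Suppose that they start at opposite points. If some copy jumps by time $h$ with probability at least $1/2$, apply this observation at the first jump. Otherwise the second copy stays in place until time $h$ with probability at least $1/2$. Independently, the first makes at least $m$ jumps by then with probability at least $c(\eps h)^m=c\eps^{m-1}$. This proves the upper bound.

For the lower bounds, place two markers on the ring. Each marker works in stages. In a stage, it rests for time $h$, is then active for time $\ell=K\log(1/\eps)$, and finally advances one state. The edge leaving an active marker has rate $1$, and all other edges have rate $\eps$.
\begin{itemize}
\item If $d=2m$, the markers are opposite and synchronized, and $h=\eps^{-1/m}$.
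\item If $d=2m+1$, then $h=\ell$, and one marker is active while the other rests. The active marker is $m+1$ steps behind the resting one. One marker omits the resting period of its first stage.
\end{itemize}
Each marker owns the arc from its position up to, but not including, the other marker. Start a copy of $X$ at a marker. We bound the probability that it escapes from that marker's arc.

Drive the copy by a clock of rate $\eps$, each ring of which causes a forward slip, and a steering clock of rate $1-\eps$, which moves it only when it sits on an active marker. The steering clock misses a given active period with probability $O(\eps^K)$. If it misses none, the copy never falls behind its marker. An escape then requires a lead of $m$ over the marker. For odd $d$, an escape during the marker's active period requires a lead of $m+1$.

Suppose that the first escape occurs in stage $j$, and that stage $j-i$ is the last one up to then that began with lead zero. During these $i+1$ stages, the marker advances $i$ times before the escape, and the copy is steered at most once. So there are at least $k=m+i-1$ slips. For $i\ge1$, we have $i+1\le2k$, and this has probability at most
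\[
\frac{\big((i+1)\eps(h+\ell)\big)^k}{k!}\le\big(2e\eps(h+\ell)\big)^k .
\]
The sum over $i\ge1$ is $O((\eps h)^m)$. For $i=0$, there are at least $m$ slips in stage $j$, unless $d$ is even and the copy was steered in that stage. In that case, at least $m-1$ slips fall in the active period.

The probability of a first escape, or of a missed active period, is therefore at most $p$ per stage, where
\[
p=C(\eps\ell)^m\quad(d=2m+1),\qquad p=C\big((\eps h)^m+(\eps\ell)^{m-1}\big)\quad(d=2m).
\]
After $\lfloor1/(8p)\rfloor$ stages, a copy started at either marker is still in that marker's arc with probability at least $3/4$. The arcs are disjoint, so $\tau(\eps)\ge ch/p$. In the even case $(\eps h)^m=\eps^{m-1}$. Both lower bounds follow.
\end{proof}

\begin{remark}
The fraction $1/m$ balances two risks. Advancing the markers absorbs earlier slips, but it moves each copy one step toward the end of its arc, at a risk of about $\eps^{m-1}$. Resting for time $h$ lets slips accumulate, at a risk of about $(\eps h)^m$. The two are equal when $h=\eps^{-1/m}$.
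\end{remark}

\section{A Gap in the Set of Exponents}\label{sec:gap}

The ring with four states has $\kappa=3/2$. We conclude by showing that this is the smallest exponent above $1$, whatever the number of states.

\begin{theorem}\label{thm:gap}
For every strongly connected $\B$, either $\kappa=1$ or $\kappa\ge3/2$.
\end{theorem}

\begin{proof}
Suppose that $\kappa>1$. By Proposition \ref{prop:toword}, for every small $\delta$ there is a separated word having a $\delta$-matrix with loss at most $1/4$, whose length $n$ satisfies $n\delta\to\infty$ as $\delta\to0$. Let $f_i,\sigma_i$ be given by \eqref{eq:bellman} with $f=1_{\{\dagger\}}$, and choose $z^b\in S\times\{b\}$ with $f_0(z^b)\le1/4$.

In this proof, letters carry their selectors with them. The \emph{image} of a word is the pair consisting of its value under $\chi$ and the composition of its selectors. Images form a finite semigroup that does not depend on $\delta$ and acts on $\Omega$ from the right. By Ramsey's theorem, for each $k$, every sufficiently long sequence in a finite semigroup contains $k$ consecutive groups of terms with the same idempotent product.

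Cut the word into a large fixed number of nearly equal pieces. We obtain any prescribed number of consecutive factors, each of length at least $cn$, with the same idempotent image $E$. Group these factors into consecutive pairs, called \emph{blocks}.

Apply Ramsey's theorem again, to disjoint pieces of bounded length in the first factor of each block. Each piece contains three consecutive subwords with a common idempotent image $e$. Let $v$ be the middle one, and let $\alpha$ and $\omega$ be the images of the parts of the block before and after $v$. Then
\begin{equation}\label{eq:absorb}
\alpha e=\alpha,\qquad e\omega=\omega=\omega E,\qquad\alpha\omega=E.
\end{equation}
The number of possible triples $(\alpha,v,\omega)$ depends only on $\B$. Thus each block has a triple that occurs at $cn$ or more disjoint places. If enough blocks were prescribed, $|\Omega|$ of them share such a triple. Fix this triple, and call those blocks \emph{marked}.

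Write $z\to z'$ if $z'=y\omega$, where $y$ is the end of a path through $v$ that starts at $z\alpha$ and has at most one slip. Note that $z'E=z'$. We claim that if a marked block runs from index $i$ to index $i'$, then
\begin{equation}\label{eq:arrow}
z\to z'\quad\text{implies}\quad f_{i'}(z')\le f_i(z)+1/(cn\delta).
\end{equation}
If the path has no slip, this follows from monotonicity along greedy paths. Otherwise, let $(z_j)$ be the greedy path with $z_i=z$. At each occurrence of the triple, there is a step $j$ at which a single slip, followed by greedy steps, leads to $z'$ at index $i'$. By \eqref{eq:bellman} and monotonicity,
\[
f_{j-1}(z_{j-1})-f_j(z_j)\ge\delta\big(f_{i'}(z')-f_i(z)\big).
\]
The decrements along the greedy path are non-negative and sum to at most $1$. This proves \eqref{eq:arrow}.

Let $y^b$ be the position of the greedy path from $z^b$ at the start of the first marked block. Its value is at most $1/4$, so $y^b\in S\times\{b\}$. Let $\mathcal Z$ consist of $y^1$, $y^2$ and all states reachable from them under $\to$. Then $\dagger\notin\mathcal Z$. Otherwise a chain of fewer than $|\Omega|$ arrows would lead from some $y^b$ to $\dagger$. Apply \eqref{eq:arrow} to successive arrows in successive marked blocks. Each intervening block returns the current state to itself, and so does not increase its value. We would obtain $1\le1/4+o(1)$, a contradiction.

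Choose words $\hat\alpha,\hat\omega$ of bounded length with images $\alpha,\omega$, and put
\[
u=\hat\alpha\,v^k\,\hat\omega,\qquad k=\lceil\delta^{-1/2}\rceil.
\]
Every power of $u$ has image $E$, and so is separated. Run the chain given by the $\delta$-matrices of the selectors. By \eqref{eq:absorb}, a chain that starts in $\mathcal Z$ is again in $\mathcal Z$ after $u$, unless it slips in $\hat\alpha$ or $\hat\omega$, or slips at least twice in $v^k$. These events have probability $O(\delta+(k\delta)^2)=O(\delta)$. For a small enough $c$, the word $u^{\lfloor c/\delta\rfloor}$ therefore has a $\delta$-matrix with loss at most $1/4$. Its length is of order $\delta^{-3/2}$, and Proposition \ref{prop:toschedule} gives $\kappa\ge3/2$.
\end{proof}

\end{document}
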